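# The Number of Slack Variables in Smooth Equality Reformulations of Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint over a symmetric cone in $\mathbb R^n$ becomes a smooth equation once $n$ squared slack variables are added. Li and Fukuda recently obtained such a reformulation for the three-dimensional exponential cone, using four variables. We ask "How many slack variables does an arbitrary convex cone need?" and determine the number exactly. For $n\ge3$ and $k\ge2$, every proper cone in $\mathbb R^n$ is the image of a $C^k$ mapping of $k(n-2)+2$ variables that creates no spurious local minimizers. A typical cone is not a $C^k$ image with fewer variables. Recovering Karush–Kuhn–Tucker (KKT) multipliers from second-order inequalities at all preimages costs exactly one more variable. Preserving constraint qualifications costs much more: a $C^2$ mapping that attains the largest possible derivative image over every point always exists with $\lfloor (n+2)^2/4\rfloor-2$ variables, and this number is also optimal.

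**Keywords.** Slack variables, equality reformulation, nonlinear conic optimization, constraint qualifications, critical values.

**MSC codes.** 90C30, 52A20, 58C25.

## 1. Introduction

Let $K\subseteq\mathbb R^n$, $n\ge3$, be a proper cone, that is, a closed pointed convex cone with nonempty interior. For smooth $f$ and $g$, consider

$$\text{minimize } f(x)\quad\text{subject to } g(x)\in K. \tag{NCO}$$

A *$C^k$ slack mapping* for $K$ is a $C^k$ mapping $\Psi\colon\mathbb R^m\to\mathbb R^n$ with $\Psi(\mathbb R^m)=K$. It turns (NCO) into the equality-constrained problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)-\Psi(z)=0. \tag{RNLP}$$

For symmetric cones, the Jordan square is a slack mapping with $m=n$. Lourenço, Fukuda, and Fukushima [10] compared the optimality conditions of the two problems in that case, and Ding and Wright [4] did so for the factorization $FF^\top$ of semidefinite matrices. Levin, Kileel, and Boumal [8] characterize when a given parameterization preserves local minimizers and stationary points.

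For the exponential cone, Li and Fukuda [9] introduced

$$\Phi(a,b,c,r)=(a^2r-b^2,\ a^2\exp(r)+c^2,\ a^2).$$

Three of their findings motivate this paper. First, $\Phi$ is not open, and it can create spurious local minimizers [9, Section 3.2]. Second, the second-order slack inequalities at all preimages of a point recover its normal cone [9, Proposition 5.7]. Third, the derivative image of $\Phi$ is everywhere as large as that of any $C^2$ mapping into the cone, although it is smaller than the tangent lineality space on the nonexposed ray [9, Lemma 4.1 and Proposition 4.14].

The construction of $\Phi$ uses a formula for the boundary, and it takes one variable more than the dimension. We ask whether every proper cone has slack mappings with good properties of these three kinds, and how many variables they take. Table 1 gives the answer.

**Table 1.** The least $m$ that suffices for every proper cone in $\mathbb R^n$, where $n\ge3$ and $k\ge2$.

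| Requirement on the slack mapping | Class | Least $m$ | $n=3$, $k=2$ |
|---|---|---|---|
| none | $C^k$ | $k(n-2)+2$ | 4 |
| open | $C^k$ | $k(n-2)+2$ | 4 |
| recovers multipliers (open or not) | $C^k$ | $k(n-2)+3$ | 5 |
| largest derivative image at some preimage of each point | $C^2$ | $\lfloor (n+2)^2/4\rfloor-2$ | 4 |

The table combines three results.

1. *Exact representation and local minimizers.* Every proper cone has an open $C^k$ slack mapping with $k(n-2)+2$ variables (Theorem 4.2). For a typical cone, the restriction that Li and Fukuda found on the nonexposed ray holds on a dense set of rays. We show that this rules out fewer variables, even without openness (Theorem 3.2).

2. *Multiplier recovery.* One more variable gives multiplier recovery and retains openness (Theorem 4.3). For a typical cone this variable is necessary (Theorem 3.2).

3. *Largest derivative images.* Every proper cone has a $C^2$ slack mapping for which the linear independence constraint qualification (LICQ) holds at a suitable preimage whenever it holds for any $C^2$ slack mapping. The optimal number of variables for attaining all largest derivative images is quadratic in $n$ (Theorems 5.1 and 5.3).

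To our knowledge, these counts are new. Qualitative obstructions are known. Hoisington [7, Lemma 2] uses a planar convex set that is not a smooth image of a surface. Yomdin [14] gave obstructions to writing a function as the supremum of a $C^k$ family with a prescribed number of parameters.

Several of our techniques are classical. Our lower bounds use the covering method behind the Morse–Sard theorem [11], and our category argument is of the kind used by Zamfirescu [15]. Mappings whose derivative vanishes on a connected set with large image go back to Whitney [13], and Ainouline [1] constructs them in the optimal range of smoothness. We need a version that is a homeomorphism of the whole space, and we obtain it by repeated folding, in the spirit of snowflake embeddings [2, 3, 5].

Section 2 contains definitions and tools. Section 3 proves the first two lower bounds, and Section 4 gives the matching constructions. Section 5 treats largest derivative images, and Section 6 discusses the scope of the results.

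## 2. Preliminaries

Throughout, $k\ge2$ is an integer and

$$d:=n-2.$$

We write $T_K(y)$ and $N_K(y)$ for the tangent and normal cones, $|\cdot|$ for the Euclidean norm, and $\operatorname{vol}$ for Lebesgue outer measure. A set is *residual* if it contains a countable intersection of dense open sets.

### 2.1. Properties of slack mappings

**Definition 2.1.** For $y\in K$, let

$$\mathcal R_K(y):=\{v\in\mathbb R^n: \operatorname{dist}(y+tv,K)=O(t^2)\text{ as }t\to0\},$$

where $t$ takes both signs. A point $y\ne0$ is *sharp* if $\mathcal R_K(y)=\operatorname{span}\{y\}$.

**Lemma 2.2.** *The set $\mathcal R_K(y)$ is a subspace of $T_K(y)$ containing $y$. It is the union of the spaces $\operatorname{Im}D\Psi(z)$ over all $C^2$ mappings $\Psi$ from an open set into $K$ with $\Psi(z)=y$.*

*Proof.* The set is closed under scalar multiples, and it is closed under sums because $\operatorname{dist}(\cdot,K)$ is convex. It clearly contains $y$ and lies in $T_K(y)$. Taylor's formula gives $\operatorname{Im}D\Psi(z)\subseteq\mathcal R_K(y)$. Conversely, let $v\in\mathcal R_K(y)$ and $e\in\operatorname{int}K$. For large $\alpha$, the curve $y+tv+\alpha t^2e$ lies in $K$ near $t=0$. ∎

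**Definition 2.3.** Let $\Psi$ be a $C^2$ slack mapping for $K$.

(i) It is *open* if it maps open sets to relatively open subsets of $K$.

(ii) It *recovers multipliers* if, for all $y\in K$ and $\mu\in\mathbb R^n$, one has $\mu\in N_K(y)$ whenever

$$D\Psi(z)^\top\mu=0,\qquad \langle\mu,D^2\Psi(z)[w,w]\rangle\le0\qquad\forall z\in\Psi^{-1}(y),\ \forall w\in\ker D\Psi(z). \tag{1}$$

(iii) It is *maximal* if every $y\in K$ has a preimage $z$ with $\operatorname{Im}D\Psi(z)=\mathcal R_K(y)$.

Openness is the inner semicontinuity of $\Psi^{-1}$ studied in [9]. It ensures that local minimizers of (RNLP) project to local minimizers of (NCO); see [8, 9]. Condition (1) combines the KKT equation for the slack variables with the all-preimage second-order condition of [9].

LICQ for (RNLP) reads $\operatorname{Im}Dg(x)+\operatorname{Im}D\Psi(z)=\mathbb R^n$. By Lemma 2.2, a maximal mapping satisfies it at some preimage of $g(x)$ whenever any $C^2$ slack mapping does. The problem data play no further role, and we reuse the letters $x$ and $f$.

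### 2.2. Boundary charts

After a linear change of coordinates, the last coordinate vector lies in $\operatorname{int}K$. Then $K$ is the epigraph of a finite sublinear, hence Lipschitz, function $\rho$ on $\mathbb R^{n-1}$. On the half-space $y_1>0$, use the coordinates

$$y=\exp(a)\,(1,x,h),\qquad (a,x,h)\in\mathbb R\times\mathbb R^d\times\mathbb R.$$

In this *chart*, $K$ is given by $h\ge\varphi(x)$, where $\varphi:=\rho(1,\cdot)$ is convex and Lipschitz. Signed permutations of the first $n-1$ coordinates give finitely many charts covering $\partial K\setminus\{0\}$. Put

$$R_\varphi(x):=\{\dot x\in\mathbb R^d:\varphi(x+t\dot x)+\varphi(x-t\dot x)-2\varphi(x)=O(t^2)\}.$$

Definition 2.1 is invariant under smooth changes of coordinates. At a boundary point, it requires $\varphi(x+t\dot x)\le\varphi(x)+t\dot h+O(t^2)$. Thus, for any subgradient $p$ of $\varphi$ at $x$, the space $\mathcal R_K(y)$ becomes

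$$\{(\dot a,\dot x,\langle p,\dot x\rangle):\dot a\in\mathbb R,\ \dot x\in R_\varphi(x)\}. \tag{2}$$

Conversely, let $\varphi$ be any convex function on $\mathbb R^d$, and take $M>\max_{|x|\le2}\varphi$. The set $\{(1,x,h):|x|\le2,\ \varphi(x)\le h\le M\}$ generates a proper cone $K_\varphi$. The description above applies to it on the open set where $|x|<2$ and $h<M$.

**Example 2.4 (The exponential cone).** The results of [9] quoted above say that the nonzero points of the nonexposed ray are sharp, and that $\Phi$ is maximal and recovers multipliers but is not open.

**Example 2.5 (Densely many sharp rays).** Let $\{x_i\}$ be dense in the unit ball of $\mathbb R^d$, and let $\varphi(x)=\sum_i2^{-i}|x-x_i|^{3/2}$. This function is convex and $C^1$, and $R_\varphi(x_i)=\{0\}$. The boundary points of $K_\varphi$ on the graph over each $x_i$ are therefore sharp.

### 2.3. Analytic tools

**Lemma 2.6.** *Let $A\subseteq\mathbb R^q$ and $F\colon A\to\mathbb R^N$.*

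*(i) Suppose that $A$ is $\sigma$-compact, $F$ is continuous, and $F(A)$ contains a residual subset of a nonempty locally compact set $X\subseteq\mathbb R^N$. Then the image of some compact subset of $A$ contains a nonempty relatively open subset of $X$.*

*(ii) If $\operatorname{vol}F(A\cap B(z,\varepsilon))=o(\varepsilon^q)$ as $\varepsilon\downarrow0$ for each $z\in A$, then $\operatorname{vol}F(A)=0$.*

*Proof.* Part (i) is Baire's theorem. For (ii), we may assume that $A$ is bounded. Given $\eta>0$, choose radii $\varepsilon_z\le1$ with $\operatorname{vol}F(A\cap B(z,5\varepsilon_z))\le\eta\varepsilon_z^q$. By Vitali's covering lemma, some disjoint family of the balls $B(z,\varepsilon_z)$ covers $A$ after enlargement by the factor 5. The sum of $\varepsilon_z^q$ over this family is bounded independently of $\eta$. ∎

We use two classical theorems in the following forms.

**Theorem 2.7 (Morse [11]).** *Every $A\subseteq\mathbb R^q$ is a countable union of sets $A_i$ with the following property. If $f$ is $C^k$ near $A$ and $Df=0$ on $A$, then $f(z')-f(z)=o(|z'-z|^k)$ for each $z\in A_i$ as $z'\to z$ in $A_i$.*

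**Theorem 2.8 (Whitney; see [12, Chapter VI]).** *Let $E\subseteq\mathbb R^q$ be compact, and let $P_z$, $z\in E$, be polynomial mappings of degree at most two. Suppose that $D^l(P_z-P_{z'})(z)=o(|z-z'|^{2-l})$ uniformly for $z,z'\in E$ and $l=0,1,2$. Then there is a $C^2$ mapping $f$ near $E$ whose second-order Taylor polynomial at each $z\in E$ is $P_z$. Moreover, every value $f(\zeta)$ is a convex combination of the values $P_z(\zeta)$.*

The last assertion holds because the extension is built from the $P_z$ with a partition of unity.

## 3. Lower bounds from sharp points

We first show that sharp points are usually abundant. Identify a convex body $\mathcal B\subseteq\mathbb R^{n-1}$ with the cone generated by $\{1\}\times\mathcal B$. A property is *typical* if it holds for a residual set of bodies in the Hausdorff metric.

**Proposition 3.1.** *The sharp points of a proper cone form a $G_\delta$ subset of its boundary. For a typical cone they are dense in the boundary.*

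*Proof.* Let $B_N(K)$ be the set of $y\in\partial K\setminus\{0\}$ for which some unit vector $v\perp y$ satisfies $\operatorname{dist}(y+tv,K)\le Nt^2$ for $|t|\le1$. These sets are closed in $\partial K\setminus\{0\}$. Their union consists of the points of $\partial K\setminus\{0\}$ that are not sharp. This proves the first assertion.

Fix $N$ and a rational open ball $O\not\ni0$. Let $\mathcal C$ be the family of cones with $\emptyset\ne\partial K\cap O\subseteq B_N(K)$. Every cone in the closure of $\mathcal C$ still satisfies the inclusion. Every cone in $\mathcal C$, however, is a limit of polyhedral cones with an extreme ray through $O$, and the points of such a ray are sharp. Hence $\mathcal C$ is nowhere dense. Outside these countably many families, every $B_N(K)$ is nowhere dense in $\partial K$, and Baire's theorem applies. ∎

**Theorem 3.2 (Lower bounds).** *Suppose that the sharp points of $K$ are dense in a nonempty relatively open set $O\subseteq\partial K$. Let $\Psi$ be a $C^k$ slack mapping with $m$ variables. Then:*

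*(i) $m\ge k(n-2)+2$.*

*(ii) If $\Psi$ recovers multipliers, then $m\ge k(n-2)+3$.*

*In particular, $K$ has no $C^\infty$ slack mapping.*

*Proof.* We may assume that $O$ lies in a chart, so that $(a,x)$ identifies it with an open subset of $\mathbb R^{1+d}$. The sharp points are residual in $O$ by Proposition 3.1. On the preimage of the chart, write $\Psi=(a,x,h)$, and set

$$\psi:=(x,h),\qquad F:=(a,x),\qquad A:=\{z:h(z)=\varphi(x(z)),\ D\psi(z)=0\}.$$

(i) By Lemma 2.2, every preimage of a sharp point of $O$ lies in $A$. By Lemma 2.6(i), $F(A)$ has interior points in $O$.

Decompose $A$ as in Theorem 2.7. For $z\in A_i$, the function $a$ varies by $O(\varepsilon)$ on $A_i\cap B(z,\varepsilon)$, while each coordinate of $x$ varies by $o(\varepsilon^k)$. Hence

$$\operatorname{vol}F(A_i\cap B(z,\varepsilon))=o(\varepsilon^{1+kd}). \tag{3}$$

If $m\le kd+1$, Lemma 2.6(ii) gives $\operatorname{vol}F(A)=0$, a contradiction.

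(ii) Let $y\in O$ be sharp, and suppose that $D^2\psi=0$ at all its preimages. At these preimages, the first and second derivatives of $\exp(a)(1,\psi)$ take values in $\operatorname{span}\{y\}$. Every $\mu\perp y$ then satisfies (1), so $y^\perp\subseteq N_K(y)$. This is impossible, since $N_K(y)$ contains no line.

Thus every sharp point of $O$ has a preimage in the $\sigma$-compact set $A':=\{z\in A:D^2\psi(z)\ne0\}$. As before, $F(A')$ has interior points.

Near each point of $A'$, some first partial derivative of a component of $\psi$ has nonzero gradient and vanishes on $A'$. Therefore $A'$ is covered by countably many Lipschitz graphs over subsets of $\mathbb R^{m-1}$. If $m-1\le kd+1$, apply (3) and Lemma 2.6(ii), with $q=m-1$, to the part of $A_i\cap A'$ in each graph. This gives $\operatorname{vol}F(A')=0$, a contradiction. ∎

The next corollary explains why we treat openness and maximality separately, and why Definition 2.3(iii) asks for only one preimage.

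**Corollary 3.3.** *Under the assumption of Theorem 3.2, no $C^2$ slack mapping is both open and maximal. Moreover, none satisfies $\operatorname{Im}D\Psi(z)=\mathcal R_K(\Psi(z))$ for all $z$.*

*Proof.* The boundary points touched by a ball contained in $K$ are dense in $\partial K$. At these points, $\dim\mathcal R_K(y)=n-1\ge2$.

If $\Psi$ is open, the image of the open set $\{\operatorname{rank}D\Psi\ge2\}$ is relatively open and contains no sharp point. It therefore misses $O$, so $\Psi$ is not maximal. For arbitrary $\Psi$, the proof of (i) gives an open part of $\partial K$ in which every point has a preimage of rank at most one. This proves the second assertion. ∎

## 4. Open slack mappings and multiplier recovery

We now attain both bounds. We start from a Lipschitz open parameterization of $K$ and compose it with a homeomorphism that is flat where the parameterization fails to be smooth.

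### 4.1. A flattening homeomorphism

**Lemma 4.1.** *Let $c\ge1$ be an integer, $q=d+c$, and $1<s<q/d$. There is a $C^1$ homeomorphism $H=(\xi,\tau)\colon\mathbb R^q\to\mathbb R^d\times\mathbb R^c$ with the following properties.*

*(i) The mapping $H-\mathrm{id}$ is bounded, and $DH=0$ on $Z:=\tau^{-1}(0)$.*

*(ii) Outside $Z$, $H$ is a $C^\infty$ local diffeomorphism, and*

$$\|D^lH\|\le C_l\min\{1,|\tau|\}^{1-l/s}\qquad(l\ge1).$$

*Proof.* Write points as $(x,t)\in\mathbb R^d\times\mathbb R^c$, and put $T_r:=\mathbb R^d\times[-r,r]^c$ and $T:=T_1$. A mapping is *periodic* if it commutes with integer translations in $x$. Let $\lambda$ be a large integer.

*Step 1: a planar fold.* Take the segments $\{i/(2\lambda)\}\times[-\frac12,\frac12]$, $i\in\mathbb Z$. Join them alternately at the top and bottom by copies of one fixed smooth U-turn, scaled by $1/\lambda$. The resulting curve has length comparable to $\lambda$ per unit period, and it has a tubular neighborhood of radius comparable to $1/\lambda$.

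Parameterize it with constant speed by $\Gamma$, so that $\Gamma(x+1)=\Gamma(x)+(1,0)$. Let $\nu$ be its left unit normal. There is an integer $C_0\ge2$, independent of $\lambda$, such that $f(x,t):=\Gamma(x)+t\nu(x)$ embeds the strip $|t|\le\theta:=1/(C_0\lambda)$ into the strip $|t|<1$, with

$$Df=O\operatorname{Diag}(\lambda,1),\qquad \|O\|,\|O^{-1}\|\le C_0. \tag{4}$$

Here the matrix $O$ depends on the point.

In the annulus $(\mathbb R/\mathbb Z)\times(-1,1)$, the curve $\Gamma$ is isotopic to the central circle. We now use uniqueness of tubular neighborhoods and isotopy extension [6, Chapters 4 and 8]. They show that, up to an integer translation, $f$ extends to the end map of a periodic isotopy of the plane that starts at the identity and is supported in $|t|<1$.

*Step 2: folding in all directions.* For $1\le i\le d$ and $1\le j\le c$, let $f_{ij}$ act on the coordinates $(x_i,t_j)$ by

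$$S_{ij}^{-1}\circ f\circ S_{ij},\qquad S_{ij}:=\theta^{1-i}\operatorname{Diag}(\lambda^{j-1},1),$$

and fix the other coordinates. This mapping is periodic, and it is the identity where $|t_j|\ge\theta^{i-1}$.

For $0\le j\le c$, let $\Delta_{ij}$ be the diagonal matrix that multiplies $x_1,\dots,x_{i-1}$ by $\lambda^c$, multiplies $x_i$ by $\lambda^j$, and fixes the other coordinates. Where $|t_j|\le\theta^i$, (4) gives

$$Df_{ij}=\Delta_{i,j-1}^{-1}\,O_{ij}\,\Delta_{ij},\qquad\|O_{ij}^{\pm1}\|\le C_0.$$

Consider the composition $f_{11}\circ f_{12}\circ\cdots\circ f_{dc}$ on $T_{\theta^d}$, with the factors in lexicographic order. When $f_{ij}$ is applied, its argument satisfies $|t_j|\le\theta^i$. Since $\Delta_{10}=I$ and $\Delta_{i+1,0}=\Delta_{ic}$, the derivative telescopes to $O_{11}\cdots O_{dc}\Delta_{dc}$.

Put $N:=\lambda^c\theta^{-d}=C_0^d\lambda^q$, and precompose with $(x,t)\mapsto(x,\lambda^ct)$. We obtain an embedding $F$ of $T_{1/N}$ satisfying

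$$\|DF\|\le C_0^{cd}\lambda^c,\qquad\|(DF)^{-1}\|\le C_0^{cd}\lambda^{-c}.$$

It is isotopic to the inclusion through periodic embeddings into $\operatorname{int}T$. Isotopy extension on $(\mathbb R/\mathbb Z)^d\times(-1,1)^c$ extends $F$ to a periodic diffeomorphism of $\mathbb R^q$ equal to the identity outside $\operatorname{int}T$.

Define $E:=N\cdot F^{-1}$ and $L:=N^{1/s}$. Then $E(z)=Nz$ outside $T$, and $E^{-1}(T)=F(T_{1/N})\subseteq T$. Each derivative of $E$ of positive order is bounded. Since $d<q/s$, we can fix $\lambda$ so large that

$$\|DE\|\le L\ \text{ on }E^{-1}(T),\qquad\|D(E^{-1})\|\le\tfrac12\ \text{ on }T. \tag{5}$$

*Step 3: iteration.* Let $H_j:=N^{-j}E^j$, where $E^j$ is the $j$-th iterate. Then

$$H_{j+1}-H_j=N^{-j}(F^{-1}-\mathrm{id})\circ E^j.$$

This difference is supported in $E^{-j}(T)$, where $\|DE^j\|\le L^j$ by (5). Its $C^1$ norm is therefore $O((L/N)^j)$. Hence $H_j$ converges to a $C^1$ mapping $H$ such that $H-\mathrm{id}$ is bounded and $H\circ E=NH$.

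On $\bigcap_jE^{-j}(T)$, we have $\tau=0$ and $DH=0$. If instead $E^j(z)\notin T$, then $H=H_j$ near $z$ and $\tau(z)\ne0$. Thus $Z=\bigcap_jE^{-j}(T)$, and (i) holds. Outside $Z$, the mapping $H$ is an injective $C^\infty$ local diffeomorphism, because near any two points it equals the same $H_j$.

Suppose that $z,z'\in Z$ and $H(z)=H(z')$. Then $H(E^jz)=H(E^jz')$, so $|E^jz-E^jz'|$ is bounded in $j$. Since $E^{-1}$ contracts the convex set $T$ into itself, $z=z'$. Thus $H$ is injective and proper. By invariance of domain, it is a homeomorphism onto $\mathbb R^q$.

*Step 4: higher derivatives.* Outside $T$, $H$ is the identity. Let $z\in T\setminus Z$, and let $j$ be the largest index with $E^j(z)\in T$. Near $z$ we have $H=N^{-j}F^{-1}\circ E^j$. Since $F^{-1}(E^jz)\in T\setminus T_{1/N}$, the quantity $|\tau(z)|$ is comparable to $N^{-j}$.

We claim that $\|D^lE^i(z)\|\le C_lL^{il}$ for $i\le j$. For $l=1$, this follows from (5). For $l\ge2$, the chain rule and induction on $l$ give

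$$\|D^lE^{i+1}(z)\|\le L\|D^lE^i(z)\|+CL^{il}\qquad(i<j),$$

and the claim follows because $L<L^l$. Consequently, $\|D^lH(z)\|\le C_l'N^{-j}L^{jl}=C_l'(N^{-j})^{1-l/s}$. This proves (ii). ∎

### 4.2. The slack mapping

**Theorem 4.2 (Open slack mappings).** *Every proper cone $K\subseteq\mathbb R^n$ has an open $C^k$ slack mapping $\Psi$ with $k(n-2)+2$ variables. For every preimage $z$ of $y$, the space $\operatorname{Im}D\Psi(z)$ equals $\mathbb R^n$ if $y\in\operatorname{int}K$ and $\operatorname{span}\{y\}$ if $y\in\partial K$.*

*Proof.* *Step 1: a Lipschitz model.* Write $K=\operatorname{epi}\rho$ as in Section 2.2. Let $\chi$ be a smooth, even, compactly supported probability density on $\mathbb R^{n-1}$, and define

$$\beta(\bar y,r):=\Bigl(\bar y,\ r+\int\rho(\bar y+r\zeta)\chi(\zeta)\,d\zeta\Bigr),\qquad r\ge0.$$

The integral is even and convex in $r$, so it is nondecreasing for $r\ge0$. Hence $\beta$ is a positively homogeneous Lipschitz homeomorphism from the half-space onto $K$. It is a diffeomorphism between their interiors.

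Write the integral as a convolution. For $l\ge1$, the $l$-th derivatives of its kernel have integral zero, $L^1$ norm $O(r^{-l})$, and support of diameter $O(r)$. Since $\rho$ is Lipschitz,

$$\|D^l\beta(\bar y,r)\|\le C_lr^{1-l}\qquad(r>0,\ l\ge1). \tag{6}$$

*Step 2: a mapping on the sphere.* Apply Lemma 4.1 with $q=kd+1$ and $k<s<q/d$. For $u\in\mathbb R^d\times\mathbb R_+$, set

$$\kappa(u):=\frac{(|U|^2-1,\ 2U)}{|U|^2+1},\qquad U:=\exp(|u|^2)\,u.$$

This is a diffeomorphism onto the closed upper hemisphere of $S^{n-1}$ with the point $e_1=(1,0,\dots,0)$ removed.

Identify $S^q$ with $\mathbb R^q\cup\{\infty\}$, and define

$$\pi(z):=\kappa\bigl(\xi(z),|\tau(z)|\bigr),\qquad\pi(\infty):=e_1.$$

Since $H$ is a homeomorphism, $\pi$ is a continuous open surjection onto the closed hemisphere. It is a submersion outside $Z\cup\{\infty\}$, which is the preimage of the equator. Put $\psi:=\beta\circ\pi$.

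*Step 3: smoothness.* Every derivative of $\kappa$ of positive order is bounded by $\exp(-|u|^2)$ times a polynomial in $|u|$. At $u=(\xi,|\tau|)$, the last coordinate of $\kappa(u)$ is at least $|\tau|\exp(-|u|^2)/(1+|u|^2)$.

Put $\delta:=\min\{1,|\tau|\}$. By (6) and the chain rule, the $l$-th derivative of $(\xi,\tau)\mapsto\beta(\kappa(\xi,|\tau|))$ is bounded by $\exp(-|u|^2)\delta^{1-l}$ times a polynomial in $|u|$. Now compose with $H$, using Lemma 4.1(ii) and $|u|=|z|+O(1)$. This gives

$$\|D^l\psi(z)\|\le C_l\exp(-|z|^2/2)\,\delta^{1-l/s}\qquad(z\notin Z,\ 1\le l\le k). \tag{7}$$

The exponent of $\delta$ is positive because $k<s$.

At points of $Z$, the mapping $\psi$ is differentiable with derivative zero, since it is a locally Lipschitz function of $H$. By (7), it is $C^1$ on $\mathbb R^q$.

For higher derivatives we use a consequence of the mean value theorem. If a continuous mapping vanishes on a closed set, is $C^1$ outside it, and has derivative tending to zero at that set, then it is $C^1$ with zero derivative there. Applying this successively to $D\psi,\dots,D^{k-1}\psi$ shows that $\psi$ is $C^k$ on $\mathbb R^q$.

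In the coordinate $z/|z|^2$ at infinity, the Gaussian factor in (7) makes all derivatives of orders $1,\dots,k$ tend to zero. Thus $\psi$ is $C^k$ on $S^q$, and $D\psi=0$ on $Z\cup\{\infty\}$.

*Step 4: homogenization.* For $w\in\mathbb R^{q+1}$, define $\Psi(0):=0$ and

$$\Psi(w):=|w|^{k+1}\psi(w/|w|)=\beta\bigl(|w|^{k+1}\pi(w/|w|)\bigr).$$

The first expression shows that $\Psi$ is $C^k$ and gives its derivative image over $\partial K$. In the second, the argument of $\beta$ is an open surjection onto the half-space, including at $w=0$, and a submersion over its interior. This proves the remaining assertions, with $m=q+1=kd+2$. ∎

### 4.3. Multiplier recovery with one more variable

In $\Phi$, the free variable $r$ moves a second derivative through the generators of the cone, and the variable $a$ supplies that second derivative. A single variable can do both jobs.

**Theorem 4.3 (Multiplier recovery).** *Every proper cone $K\subseteq\mathbb R^n$ has an open $C^k$ slack mapping with $k(n-2)+3$ variables that recovers multipliers.*

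*Proof.* Let $\Psi$ be as in Theorem 4.2, and fix $e\in\operatorname{int}K$. Choose $v_i$, $i\in\mathbb Z$, with $v_i,\,e-v_i\in\operatorname{int}K$, whose positive multiples are dense in $K$. Let $\alpha$ be a smooth even function that is nondecreasing on $[0,\frac12]$, equal to $0$ near $0$, and equal to $1$ near $\frac12$. Define

$$\gamma(i+t):=\sin^2(\pi t)\bigl(v_i+\alpha(t)(e-v_i)\bigr)\qquad(i\in\mathbb Z,\ |t|\le\tfrac12).$$

Then $\gamma$ is a smooth curve in $K$, and $\widetilde\Psi(z,t):=\Psi(z)+\gamma(t)$ is a $C^k$ slack mapping.

Suppose that $\mu$ satisfies (1) for $\widetilde\Psi$ at $y=\Psi(z)$. Each $(z,i)$ is a preimage of $y$, with $\gamma'(i)=0$ and $\gamma''(i)=2\pi^2v_i$. The direction $(0,1)$ therefore gives $\langle\mu,v_i\rangle\le0$ for all $i$, so $\mu$ is nonpositive on $K$. Also $\langle\mu,y\rangle=0$, since $y\in\operatorname{Im}D\Psi(z)$. Hence $\mu\in N_K(y)$.

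Openness at $(z,i)$ follows from that of $\Psi$. Let $t\notin\mathbb Z$, and let $U$ be an open neighborhood of $z$. Move $t$ slightly toward a nearest integer, obtaining $t'$. Then $\gamma(t)-\gamma(t')$ is a small vector in $\operatorname{int}K$, so $\Psi(z)+\gamma(t)-\gamma(t')$ lies in the open set $\Psi(U)\cap\operatorname{int}K$. Thus $\widetilde\Psi(z,t)$ is an interior point of $\widetilde\Psi(U\times\{t'\})$. ∎

**Example 2.5 (continued).** For $n=3$, the cone $K_\varphi$ has a $C^k$ slack mapping exactly when $m\ge k+2$. In particular, it has an open $C^2$ slack mapping with four variables. Unlike the exponential cone, it needs a fifth variable for multiplier recovery.

## 5. Maximal slack mappings

The mapping of Theorem 4.2 has rank one over all nonzero boundary points. We now determine the cost of attaining $\mathcal R_K(y)$ instead. Put

$$m_*:=2d+2+\max_{0\le j\le d}j(d-j)=\Bigl\lfloor\frac{(n+2)^2}{4}\Bigr\rfloor-2.$$

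For fixed $j$, write $x=(u,v)\in\mathbb R^j\times\mathbb R^{d-j}$. For a $(d-j)\times j$ matrix $\Lambda$, let $U_\Lambda:=\{(u,\Lambda u):u\in\mathbb R^j\}$. Both bounds depend on the exponent

$$\omega:=j+2(d-j)+j(d-j),$$

which counts $u$ and $\Lambda$ at scale $\varepsilon$, and the displacement transverse to $U_\Lambda$ at scale $\varepsilon^2$.

### 5.1. Construction

**Theorem 5.1 (Existence of maximal mappings).** *Every proper cone $K\subseteq\mathbb R^n$ has a maximal $C^2$ slack mapping with $m_*$ variables.*

*Proof.* *Step 1: reduction to countably many mappings.* It suffices to find countably many $C^2$ mappings into $K$, defined on open sets of dimension at most $m_*$, that together attain $\mathcal R_K(y)$ over every $y\in K$.

Indeed, add dummy variables and cover each domain by countably many balls of radius at most one whose doubles lie in it. For each ball, multiply the mapping by a nonnegative cutoff equal to one on the ball and compactly supported in its double. Translate the supports to be disjoint and locally finite, and sum. The sum takes values in $K$ and contains a translate of every original germ.

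Theorem 4.2 with $k=2$ handles interior points, sharp points, and the origin. Any other point lies in a chart, over some $x_0$ with $j:=\dim R_\varphi(x_0)\ge1$. After permuting coordinates, $R_\varphi(x_0)=U_\Lambda$. We may fix the chart, $j$, and the permutation.

*Step 2: inner paraboloids.* For an integer $N\ge1$, let $J_N$ be the set of triples $\zeta=(u_0,v_0,\Lambda)$ for which some $p\in\mathbb R^j$ satisfies

$$\varphi\bigl(u,v_0+\Lambda(u-u_0)\bigr)\le\varphi(u_0,v_0)+\langle p,u-u_0\rangle+N|u-u_0|^2\qquad\forall u. \tag{8}$$

The left side is convex in $u$, so $p$ is its gradient at $u_0$. The two sides thus differ by at most $N|u-u_0|^2$. The vector $p$ is locally bounded in $\zeta$, so $J_N$ is closed.

If $U_\Lambda=R_\varphi(u_0,v_0)$, then $\zeta\in J_N$ for some $N$. To see this, note that an inequality of the form (8) holds along each coordinate axis through $u_0$: locally by assumption, and globally because $\varphi$ is Lipschitz. Convexity extends it to all $u$.

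For $\zeta\in J_N$, let $P_\zeta(u)\in\mathbb R^{d-j}\times\mathbb R$ consist of $v_0+\Lambda(u-u_0)$ and the right side of (8). Then $(u,P_\zeta(u))\in\operatorname{epi}\varphi$ for all $u$.

Suppose that $\zeta,\zeta'\in J_N$ satisfy

$$|u_0'-u_0|\le r,\qquad\|\Lambda'-\Lambda\|\le r,\qquad|v_0'-v_0-\Lambda(u_0'-u_0)|\le r^2. \tag{9}$$

On $B(u_0,r)$, the first components of $P_\zeta$ and $P_{\zeta'}$ differ by $O(r^2)$. So do the second components, by the preceding bound on the gap in (8) and the Lipschitz property of $\varphi$. Since $P_\zeta-P_{\zeta'}$ is affine,

$$(P_\zeta-P_{\zeta'})(u_0)=O(r^2),\qquad D(P_\zeta-P_{\zeta'})=O(r),\qquad D^2(P_\zeta-P_{\zeta'})=0. \tag{10}$$

*Step 3: coding by a Cantor set.* Put $b_0:=3^\omega$ and $b:=3b_0$. Every triple has an expansion

$$u_0=\sum_{i\ge0}b^{-i}\alpha_i,\qquad\Lambda=\sum_{i\ge0}b^{-i}\gamma_i,\qquad v_0=\sum_{i\ge0}b^{-2i}\beta_i+\sum_{i\ge1}b^{-i}\Lambda_{i-1}\alpha_i,$$

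where $\Lambda_i:=\sum_{l\le i}b^{-l}\gamma_l$. All digits have integer entries. For $i\ge1$, the entries of $\alpha_i$ and $\gamma_i$ lie in $[0,b)$, and those of $\beta_i$ lie in $[0,b^2)$. To obtain the expansion, choose the digits of $u_0$ and $\Lambda$ first. If two expansions agree up to index $i$, the triples satisfy (9) with $r=O(b^{-i})$.

Fix one of the countably many choices of $(\alpha_0,\beta_0,\gamma_0)$. At each later index there are $b^\omega=b_0^{\omega+1}$ possible digit triples. Label them by $\delta_i\in\{0,\dots,b_0-1\}^{\omega+1}$, and encode the expansion by

$$t:=\sum_{i\ge1}2(2b_0)^{-i}\delta_i\in\mathbb R^{\omega+1}.$$

Expansions that first differ at index $i+1$ satisfy $|t-t'|\ge(2b_0)^{-i-1}$. The codes therefore form a compact set on which $\zeta(t)$ is well defined and continuous. Since $b>2b_0$, the triples $\zeta(t)$ and $\zeta(t')$ satisfy (9) with $r=o(|t-t'|)$, uniformly.

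*Step 4: extension.* On the compact set $E:=\{(u_0(t),t):\zeta(t)\in J_N\}$, prescribe the polynomials $P_{\zeta(t)}$, regarded as depending only on the variable $u$. By (10), Theorem 2.8 gives a $C^2$ extension $f$. Each $f(u,t)$ is a convex combination of values $P_\zeta(u)$, so

$$(a,u,t)\mapsto\exp(a)\bigl(1,u,f(u,t)\bigr)$$

takes values in $K$.

At a point of $\mathbb R\times E$, its derivative image in the chart is $\{(\dot a,\dot u,\Lambda\dot u,\langle p,\dot u\rangle)\}$. By (2), this is $\mathcal R_K(y)$ whenever $U_\Lambda=R_\varphi(x_0)$. The number of variables is $1+j+(\omega+1)=2d+2+j(d-j)\le m_*$. ∎

### 5.2. Optimality

For the lower bound, we need a function whose spaces $R_\varphi(x)$ vary as freely as possible. We also need its curvature along these spaces to jump, as stated in (iii) below.

**Lemma 5.2.** *Let $1\le j<d$. There are a convex $C^1$ function $\varphi$ on $\mathbb R^d$ and a nonempty set $S$ in the open unit ball $\Omega$ of pairs $(x,\Lambda)$ with the following properties.*

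*(i) Every open set that meets $S$ meets it in a set of positive measure.*

*(ii) The equality $R_\varphi(x)=U_\Lambda$ holds on a residual subset of $\overline S$.*

*(iii) If $(x,\Lambda)\in S$, then $\varphi$ has a second-order expansion at $x$, with Hessian form $Q$. There are $c>0$, pairs $(x^\nu,\Lambda^\nu)\to(x,\Lambda)$ in $S$, and quadratic forms $Q_\nu$ with $Q_\nu(u,v)\to Q(u,v)+c|u|^2$, such that, for each $\nu$,*

$$\varphi(x^\nu+\dot x)\ge\varphi(x^\nu)+\langle\nabla\varphi(x^\nu),\dot x\rangle+\tfrac12Q_\nu(\dot x)+o(|\dot x|^2).$$

*Proof.* Enumerate the pairs $(O_i,c_i)$, $i\ge1$, consisting of a rational open ball in $\Omega$ and a rational number in $(0,1)$, repeating each pair infinitely often. We define smooth convex functions $\varphi_i(x)$ and continuous functions $N_i(x,\Lambda)\ge0$ inductively.

Call $i$ *active* if some $(x_i,\Lambda_i)\in O_i$ satisfies $\sum_{l<i}N_l(x_i,\Lambda_i)+c_i<1$. For inactive $i$, all the functions below are zero. For active $i$, choose such a pair and put

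$$A_i(u,v):=c_i|u|^2+i\,|v-\Lambda_iu|^2,\qquad\varphi_i(x):=w_i\sqrt{w_i^2+A_i(x-x_i)},$$

$$\chi_i:=w_i^2/\varphi_i,\qquad N_i(x,\Lambda):=\chi_i(x)\bigl(c_i+i\,\|\Lambda-\Lambda_i\|^2\bigr).$$

As $w_i\downarrow0$, the function $\chi_i\le1$ tends to zero at every $x\ne x_i$. Choose $w_i>0$ so small that $\varphi_i(0)$ and $\sup|\nabla\varphi_i|$ are at most $2^{-i}$, and

$$\int_\Omega\bigl(N_i+\|A_i\|\chi_i\bigr)\le2^{-i}\min\bigl(\{1\}\cup\{\eta_l\operatorname{vol}V_l:l<i\text{ active}\}\bigr). \tag{11}$$

We have $N_i(x_i,\Lambda_i)=c_i$, and the Hessian form of $\varphi_i$ at $x_i$ is the positive definite form $A_i$. To complete step $i$, choose $\eta_i>0$ and an open ball $V_i\subseteq O_i$, centered at $(x_i,\Lambda_i)$ and of radius at most $1/i$, on which

$$\sum_{l\le i}N_l\le1-\eta_i,\qquad D^2\varphi_i\ge A_i/2. \tag{12}$$

The function $\varphi:=\sum_i\varphi_i$ is convex and $C^1$. Define

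$$S:=\Bigl\{(x,\Lambda)\in\Omega:\sum_iN_i(x,\Lambda)<1,\ \sum_i\|A_i\|\chi_i(x)<\infty\Bigr\}.$$

By (11), (12), and Markov's inequality, $S\cap V_i$ has positive measure for every active $i$. The index $1$ is active, so $S\ne\emptyset$. Concavity of the square root gives

$$0\le\varphi_i(x+\dot x)+\varphi_i(x-\dot x)-2\varphi_i(x)\le\chi_i(x)A_i(\dot x). \tag{13}$$

(i) Let $(x,\Lambda)\in S$, and let $O\subseteq\Omega$ be a rational ball containing it. Take a rational $c'$ with $0<c'<1-\sum_iN_i(x,\Lambda)$. Each of the infinitely many indices with $(O_i,c_i)=(O,c')$ is active, and $S\cap V_i\subseteq O$. This proves (i). It also shows that $\bigcup_{i\ge l}V_i$ meets $\overline S$ in a dense relatively open set for every $l$.

(ii) By lower semicontinuity, $\sum_iN_i\le1$ on $\overline S$. Summing (13) with $\dot x=(u,\Lambda u)$ gives $U_\Lambda\subseteq R_\varphi(x)$ there.

The pairs that lie in infinitely many $V_i$ are residual in $\overline S$. Take such a pair, and let $\dot x=(u,v)\notin U_\Lambda$. By (12), the second derivative of $\varphi_i$ at $x$ in direction $\dot x$ is at least $\frac i2|v-\Lambda_iu|^2$. This tends to infinity along those indices. Since all other summands are convex, $\dot x\notin R_\varphi(x)$.

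(iii) The first-order Taylor remainder of $\varphi_i$ is nonnegative and at most the second difference in (13). For $(x,\Lambda)\in S$, dominated convergence therefore gives a second-order expansion with $Q=\sum_iD^2\varphi_i(x)$.

Fix $c'$ as in (i). For each $\nu$, take a rational ball $O\subseteq\Omega$ containing $(x,\Lambda)$, of radius at most $1/\nu$, on which $\sum_{l\le\nu}D^2\varphi_l$ varies by at most $1/\nu$. Choose $i>\nu$ with $(O_i,c_i)=(O,c')$, and choose $(x^\nu,\Lambda^\nu)\in S\cap V_i$. By (12) and convexity of the other summands, the forms

$$Q_\nu:=\sum_{l\le\nu}D^2\varphi_l(x^\nu)+\frac{c'}2|u|^2$$

have the required properties, with $c=c'/2$. ∎

**Theorem 5.3 (Lower bound for maximal mappings).** *For every $n\ge3$, there is a proper cone in $\mathbb R^n$ all of whose maximal $C^2$ slack mappings have at least $m_*$ variables.*

*Proof.* For $n=3$, we have $m_*=4$, and Theorem 3.2 applies to Example 2.5. Otherwise, take $j=\lfloor d/2\rfloor$ and let $K=K_\varphi$, with $\varphi$ from Lemma 5.2. Let $\Psi$ be maximal. On the preimage of the chart, write $\Psi=(a,x,h)$ and $x=(u,v)$. The set

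$$Y:=\{z:h(z)=\varphi(x(z)),\ \operatorname{rank}Du(z)=\operatorname{rank}Dx(z)=j\}$$

is $\sigma$-compact. On $Y$, we have $Dv=\Lambda\,Du$ for a unique continuous matrix function $\Lambda$. Put $F:=(a,x,\Lambda)$.

*Step 1: a set with large image.* By maximality and Lemma 5.2(ii), $F(Y)$ contains a residual subset of $\mathbb R\times\overline S$. Lemma 2.6(i) gives a compact $Y'\subseteq Y$ whose image contains a nonempty relatively open set $W\subseteq\mathbb R\times\overline S$. By Lemma 5.2(i), $W\cap(\mathbb R\times S)$ has positive measure.

Fix $(a_0,x_0,\Lambda_0)$ in this intersection, and take the sequence from Lemma 5.2(iii). For large $\nu$, choose $z^\nu\in Y'$ with $F(z^\nu)=(a_0,x^\nu,\Lambda^\nu)$. A subsequence converges to some $z\in Y'$ with $F(z)=(a_0,x_0,\Lambda_0)$.

The $C^1$ function $h-\varphi\circ x$ is nonnegative and vanishes on $Y$, so its gradient vanishes there. Define the continuous field of quadratic forms

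$$M:=D^2h-\langle\nabla\varphi(x),D^2x\rangle.$$

Expanding $h-\varphi\circ x$ at $z^\nu$ gives $M(z^\nu)\ge Q_\nu\circ Dx(z^\nu)$. In the limit,

$$M(z)[w,w]\ge Q(Dx(z)w)+c\,|Du(z)w|^2.$$

Expanding at $z$ now gives $(h-\varphi\circ x)(z+w)\ge\frac c2|Du(z)w|^2-o(|w|^2)$. The left side vanishes when $z+w\in Y$. Therefore

$$u(z')-u(z)=o(|z'-z|)\qquad\text{as }z'\to z\text{ in }Y. \tag{14}$$

Let $A$ be the set of all $z\in Y$ satisfying (14). We have shown that $\operatorname{vol}F(A)>0$.

*Step 2: the covering estimate.* Near each point of $Y$, there are $C^2$ coordinates $z=(u,t)$ with $t\in\mathbb R^{m-j}$. In these coordinates, $\Lambda=\partial_uv$ on $Y$, so $\Lambda$ is locally Lipschitz.

By (14), each $z\in A$ has a radius $1/l$, with $l$ an integer, within which $|u'-u|\le|t'-t|$ for all $z'\in Y$. Group the points by $l$ and cut each group into countably many pieces of diameter less than $1/l$. Thus $A$ is a countable union of sets $A'$ on which $t$ is a bi-Lipschitz coordinate.

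Fix $z\in A'$, and let $z'\to z$ in $A'$. Taylor's formula and (14) give

$$\begin{aligned}v(z')-v(z)&=\tfrac12\bigl(Dv(z)+Dv(z')\bigr)(z'-z)+o(|z'-z|^2)\\&=\tfrac12\bigl(\Lambda(z)+\Lambda(z')\bigr)(u'-u)+o(|z'-z|^2)\\&=\Lambda(z)(u'-u)+o(|z'-z|^2).\end{aligned}$$

Consider the part of $A'$ with $|t'-t|\le\varepsilon$. There, $a$ and $\Lambda$ vary by $O(\varepsilon)$, $u$ varies by $o(\varepsilon)$, and $v-\Lambda(z)u$ varies by $o(\varepsilon^2)$. Its image under $F$ thus lies in a sheared box of volume $o(\varepsilon^{1+\omega})$.

If $m-j\le1+\omega$, Lemma 2.6(ii) gives $\operatorname{vol}F(A)=0$, contrary to Step 1. Hence $m\ge j+\omega+2=m_*$. ∎

## 6. Discussion and conclusion

Theorems 3.2, 4.2, 4.3, 5.1, and 5.3 establish Table 1. For each finite $k$, every constraint over a proper cone can be replaced by a $C^k$ equation without creating local minimizers. Each further derivative costs exactly $n-2$ variables, and multiplier recovery costs exactly one. The lower bounds use only countably many local coordinate systems in the slack space, so they also hold for parameterizations by $m$-dimensional manifolds, as in [8].

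These are worst-case counts over all cones, and a particular cone can need fewer variables. If $\rho$ is $C^k$ away from the origin, for instance, then $(\bar y,c)\mapsto(|\bar y|^k\bar y,\ |\bar y|^k\rho(\bar y)+c^2)$ is a $C^k$ slack mapping with $n$ variables. We do not claim that the exponential cone needs four. Four is the least number with which every three-dimensional proper cone has a maximal $C^2$ slack mapping, as the exponential cone has in $\Phi$.

The constructions involve infinite processes and are not proposed as numerical methods. Corollary 3.3 also shows that, for a typical cone, no number of variables gives openness and maximality together.

Two questions remain open here. The first is the optimal number of variables for maximal $C^k$ mappings with $k\ge3$, for which Theorem 5.3 gives a lower bound. The second is the cost of also reproducing the sigma term, as $\Phi$ does [9, Theorem 6.6], on cones where this is possible.
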